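# Near-Optimality in Decentralized Optimization with Replicated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex stochastic optimization on a bandwidth-limited graph when the objective averages several data sources and each worker stores an arbitrary subset of them. All results are for sufficiently high dimension and accuracy. When only the average is assumed smooth, we determine the optimal time, up to logarithmic factors, for *every graph and every placement*. It is the time of the best Gomory–Hu cluster that stores *all* sources. The lower bound holds for all randomized algorithms and arbitrary bit messages. When the sources are smooth as well, partial replication can help. For a star network with exact gradients, we determine the optimal communication time, up to logarithmic factors, through a geometric parameter of the placement.

## 1 Introduction

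We consider $n\ge2$ workers that cooperate over a network to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1M\sum_{m=1}^M f_m(x)\Big\},\tag{1}$$

where each differentiable function $f_m$ represents a *source*, such as a shard of a dataset. Tyurin (2026) found the optimal time, up to logarithmic factors, in two cases. In the *homogeneous* setting everybody has the same source, and in the *heterogeneous* setting every worker has its own. Stored data usually lies between these extremes: a shard has several copies, but few machines hold everything.

**Assumption 1.1.** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 1.2 (Replicated setting).** Worker $i$ stores a set $\mathcal D_i\subseteq[M]$, and $\bigcup_i\mathcal D_i=[M]$. For $m\in\mathcal D_i$, it can draw fresh unbiased estimates of $\nabla f_m(x)$ with variance at most $\sigma^2$.

The goal is an $\varepsilon$-stationary point, meaning $\|\nabla f(\bar x)\|^2\le\varepsilon$. We write $T:=L\Delta/\varepsilon$ and assume $T\ge2$.

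> **Computation Model.** Worker $i$ makes one query at a time, and each takes $h_i>0$ seconds. Other local computation is free.

> **Communication Model.** The workers form a connected graph with bandwidths $b_{ij}=b_{ji}$. Each direction of an edge divides time into slots of length $1/b_{ij}$. The sender writes one bit at the start of a slot, and the receiver reads it at the end.

These are the models of Tyurin (2026), with bandwidth measured in bits. An *algorithm* lets each worker choose its queries and bits as arbitrary measurable functions of its own history and a shared random seed. The network, the placement and all numerical parameters are known. One worker eventually outputs a point. The algorithm *solves (1) in time $t$* if, with probability at least $1/2$, it outputs an $\varepsilon$-stationary point by time $t$.

### 1.1 Known methods

**Grace SGD and Leon SGD** (Tyurin, 2026). In the homogeneous setting, Grace SGD runs minibatch SGD on a well-connected cluster chosen from a Gomory–Hu tree. In the heterogeneous setting, Leon SGD uses all workers and pays for the global minimum cut at every step. The matching lower bounds concern zero-respecting algorithms whose sparsifiers ignore the data. The homogeneous bound loses a factor $\log^{14}(n+1)$. That paper leaves general algorithms and compressors open.

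**Gradient coding.** With $s$ copies of every source, workers can deliver a gradient to a server using messages that are $s$ times shorter (Ye and Abbe, 2018). The next iterate must still reach the workers, so this alone does not shorten training by that factor.

**Main problem:** *how far can replication improve these time complexities, if any algorithm and any encoding are allowed?*

### 1.2 Contributions

For a set $S$ of workers, let $\alpha(S)$ be the smallest bandwidth of a cut that separates two members of $S$, with $\alpha(S)=\infty$ for a singleton. Call $B\in\mathbb Z_{\ge0}^M$ *$t$-feasible for $S$* if the workers of $S$ can together draw $B_m$ samples of each source $m$ in $t$ seconds. Define

$$t(S):=\min\Big\{t:\ \text{some $t$-feasible $B$ has all }B_m\ge1\text{ and }\frac{\sigma^2}{M^2}\sum_m\frac1{B_m}\le\varepsilon\Big\},$$

$$\tau^*:=\min_{\emptyset\ne S\subseteq[n]}\max\Big\{\frac d{\alpha(S)},\,t(S)\Big\}.\tag{2}$$

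Note that $t(S)=\infty$ if $S$ lacks even one source. Below, $c$ is a sufficiently large universal constant. Our lower bounds use the dimension condition

$$d\ge c\,T\log\big(nMT(1+\tau/h_{\min})\big),\tag{3}$$

where $\tau$ is specified in each statement.

♠ A direct extension of Grace SGD and Leon SGD attains (2).

**Theorem 1.3 (Upper Bound in the Replicated Setting).** *Under Assumptions 1.1 and 1.2, if $d\ge n^3$, then Cover SGD (Algorithm 1) solves (1) in time $O(\tau^*T\log(ndT))$.*

♣ Our first main result shows that only logarithmic factors can be gained.

**Theorem 1.4 (Lower Bound in the Replicated Setting).** *Fix any graph, computation times, placement and $\sigma\ge0$. Suppose that $T\ge c\log^2n$ and that (3) holds with $\tau=\tau^*$. For every algorithm, there is an instance satisfying Assumptions 1.1 and 1.2 on which, with probability at least $3/4$, no $\varepsilon$-stationary point is output before time*

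$$\frac{\tau^*T}{c\log^3n}.$$

*The noise is additive and Gaussian, and every source is $(2M+1)L$-smooth.*

Thus a cluster that stores all sources but one must still communicate at the full rate. For $M=1$, the theorem extends the near-optimality of Grace SGD to all randomized algorithms and all compressors.

♦ Smoother sources change the answer. Define

$$\theta:=\max\Big\{\min_i\operatorname{dist}\big(0,\operatorname{aff}\{r_m:m\in\mathcal D_i\}\big)\ :\ r_m\in\mathbb R^M,\ \|r_m\|\le1,\ \sum_m r_m=0\Big\}.\tag{4}$$

In words, we place the sources in the unit ball with their centroid at the origin. We then keep every worker's affine hull as far from the centroid as possible. Our second main result shows that $\theta$ measures the value of replication on a star.

**Theorem 1.5 (Smooth Sources on a Star).** *Let $n$ leaves be joined to a hub by links of bandwidth $b$. Suppose that the hub stores nothing and each leaf stores a nonempty proper subset of the sources. In addition to Assumptions 1.1 and 1.2, let $\sigma=0$ and let every source be $L_{\max}$-smooth. Put $\Lambda:=\min\{L,\theta L_{\max}\}$. If $\Lambda\Delta/\varepsilon\ge c$ and (3) holds with $\tau=d/b$, then every algorithm needs worst-case time*

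$$\Omega\Big(\frac{\Lambda\Delta}{\varepsilon}\cdot\frac db\Big),$$

*and Echo GD (Algorithm 2) solves (1) in time*

$$O\Big(\frac{\Lambda\Delta}{\varepsilon}\cdot\frac db\,\sqrt{\log n}\,\log(ndT)+Mh_{\max}T\Big).$$

♥ Section 6 derives a square-root law from Theorem 1.5. Let $L_{\max}=L$, and store each source at $s\le n/2$ equally loaded leaves. Up to logarithmic factors, communication time then improves by at most $\sqrt s$, and block designs attain this gain.

## 2 Cover SGD: A Near-Optimal Method for Any Placement

**Choosing the subset.** Given $S$, delete the edges lighter than $\alpha(S)$ from a Gomory–Hu tree (Appendix A). One remaining component contains $S$. Its connectivity is at least $\alpha(S)$, and its value of $t(\cdot)$ is no larger. Hence the minimum in (2) is attained at one of the clusters that Grace SGD examines.

**Algorithm 1 (Cover SGD).** Take a minimizer $S^*$ of (2) and a batch $B$ attaining $t(S^*)$. Start at $x^0=0$ and repeat $N=\lceil16T\rceil$ times:

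1. The workers of $S^*$ draw $32B_m$ samples of each source $m$ at $x^k$.
2. Each worker sums its samples, giving weight $1/(32MB_m)$ to those from source $m$. It rounds the sum to the grid of width $\sqrt\varepsilon/(8n\sqrt d)$.
3. The workers AllReduce the resulting integer vectors modulo $2^\beta$, where $\beta=\Theta(\log(ndT))$. The representative nearest to zero, multiplied by the grid width, is $g^k$.
4. They set $x^{k+1}=x^k-g^k/L$.

Output a uniformly random point among $x^0,\dots,x^{N-1}$.

Modular arithmetic is useful here because our assumptions control the sum of the source gradients but not its terms.

## 3 Lower Bound in the Replicated Setting

The usual heterogeneous construction hands the links of a zero-chain to different sources. A worker that lacks one source is then stopped only once in $M$ links. We instead *secret-share* every link among all sources. Both of our lower bounds follow from one theorem.

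Fix $\tau>0$ and delete the Gomory–Hu edges lighter than $d/\tau$. Call the components *clusters*. The deleted edges join the clusters into a tree, which we root arbitrarily. A cluster without children has *level* $0$. Any other cluster has the largest level among its children, increased by one if at least two children attain it.

Let $K$ be the level of the root plus one; this is the Strahler number of the tree. A cluster of level $j$ has at least $2^j$ clusters in its subtree, so $K\le1+\log_2n$.

**Theorem 3.1.** *Let $r_1,\dots,r_M\in\mathbb R^M$ have sum zero and norms at most $\lambda$. Suppose that*

$$\Big\|\sum_m a_mr_m\Big\|^2+\frac{4\sigma^2}{\varepsilon}\sum_{m:B_m>0}\frac{a_m^2}{B_m}\ge1\tag{5}$$

*whenever $B$ is $\tau$-feasible for a cluster, $\sum_m a_m=1$, and $\operatorname{supp}a\subseteq\operatorname{supp}B$. Suppose also that $T\ge cK^2$ and (3) holds.*

*Then, for every algorithm, there is an instance satisfying Assumptions 1.1 and 1.2, with $(1+\lambda)L$-smooth sources and additive Gaussian noise, with the following property. With probability at least $3/4$, no point with $\|\nabla f(\bar x)\|^2<4\varepsilon$ is output before time $\tau T/(cK^3)$.*

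Condition (5) says that no cluster can form an accurate unbiased estimate in $\tau$ seconds. Its first term is the error caused by the masks that hide a link, and its second term is sampling noise. The proof is in Appendix C.

## 4 Examples with Different Graphs and Placements

**Example: one source.** Here $t(S)$ is the time that $S$ needs to collect $\max\{1,\lceil\sigma^2/\varepsilon\rceil\}$ gradients. Thus $\tau^*T$ is the complexity of Grace SGD.

**Example: one source per worker.** Only $S=[n]$ covers the sources, and

$$t([n])=\Theta\Big(h_{\max}+\frac{\sigma^2}{n^2\varepsilon}\sum_ih_i\Big).$$

Thus $\tau^*T$ is the complexity of Leon SGD. In this case, the lower bound of Tyurin (2026) loses no logarithms but covers fewer algorithms.

**Example: ring, torus and all-to-all.** With equal bandwidths, all pairs of workers have the same minimum cut $w$. If nobody stores every source, then $\tau^*=\max\{d/w,t([n])\}$. The communication term is the same whether a worker stores one source or $M-1$ of them.

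**Example: data centers.** Consider a ring of internally fast data centers joined by links of bandwidth $b_{\rm slow}$. A center with a complete copy of the data can work alone. If every center lacks some source, then $\tau^*\ge d/(2b_{\rm slow})$.

## 5 Smooth Sources on a Star: Near-Optimal Method and Lower Bound

The lower bound in Theorem 1.5 follows from Theorem 3.1 with the vectors in (4). The method comes from the dual of (4).

**Lemma 5.1.** *In the setting of Theorem 1.5, put $\delta:=\theta L_{\max}\sqrt{32\log_2(4n)}$. There are a nonempty set $A$ of leaves and functions $\hat f_i=\sum_{m\in\mathcal D_i}a_{im}f_m$, with $A$ and the weights depending only on the placement, such that*

$$\frac1{|A|}\sum_{i\in A}\big\|\nabla(\hat f_i-f)(x)-\nabla(\hat f_i-f)(y)\big\|^2\le\delta^2\|x-y\|^2\quad\text{for all }x,y.\tag{6}$$

This bound holds only on average. A worker taking local steps could be led to exactly the points where its own model is poor. We therefore choose a new random leader at every step, and the other workers follow the same trajectory.

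Following is cheap because each worker can nearly predict the leader's gradient difference. The leader replaces that difference by a nearby shared random point. The others identify this point from a short prefix of its random *label* (Lemma B.1).

Set

$$\gamma=\frac{\sqrt\varepsilon}{128},\qquad\eta=\frac\gamma L,\qquad\kappa=\max\{1,\lfloor L/\delta\rfloor\},\qquad R=\frac\gamma{\sqrt\kappa}.$$

Let $N$ be the least multiple of $\kappa$ with $N\ge2L\Delta/\gamma^2$.

**Algorithm 2 (Echo GD).** Starting at $0$, run $N/\kappa$ epochs. An epoch starts at a point $x_0$ known to all leaves.

1. Use one AllReduce to obtain a common $v_0$ with $\|v_0-\nabla f(x_0)\|\le\gamma/2$.
2. For $t=1,\dots,\kappa-1$:
   - Let $x_t=x_{t-1}-\eta v_{t-1}/\|v_{t-1}\|$ and $p_{i,t}=\nabla\hat f_i(x_t)-\nabla\hat f_i(x_{t-1})$.
   - The hub chooses a leader $i_t$ uniformly among the members of $A$ that know $v_{t-1}$.
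   - The leader uses Lemma B.1 to select $Q_t$, uniform in the ball of radius $R$ around $p_{i_t,t}$. Set $v_t=v_{t-1}+Q_t$.
   - Send label packets until at least half of $A$ know $v_t$. Members that have fallen behind keep decoding earlier steps, in order.
3. A member that knows $v_{\kappa-1}$ takes one more step. It rounds the result to the grid of width $\eta/\sqrt d$ and broadcasts it as the next $x_0$.

Output a uniformly random one of the $N$ points $x_t$, $0\le t<\kappa$, from all epochs.

If some $v_t=0$, use a fixed unit vector as the direction. Decoding may require exponential local computation, which the model does not charge.

## 6 The Trade-off between Storage and Bandwidth

**Proposition 6.1.** *Suppose that every source is stored at $s<n$ leaves and all leaves store equally many sources. Then*

$$\theta\ge\sqrt{\frac{n-s}{s(n-1)}}.$$

*Equality holds if all pairs of leaves share equally many sources. In contrast, $\theta\ge1/2$ for the cyclic placement in which $M=n$ is even and leaf $i$ stores sources $i,\dots,i+s-1$ modulo $n$, with $s\le n/4$.*

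The proof is in Appendix B.4. Take $L_{\max}=L$ in Theorem 1.5 and ignore logarithms. Then three regimes appear.

- Block designs with $s\le n/2$ reduce communication time by a factor $\sqrt s$. No equally loaded placement with $s$ copies does better.
- The cyclic placement of gradient coding (Tandon et al., 2017) gives no gain for $s\le n/4$.
- If $M=n$ and leaf $i$ lacks only source $i$, then $\theta=1/(M-1)$.

For general $L_{\max}$, the last placement has $\Lambda=\min\{L,L_{\max}/(M-1)\}$. The source smoothness of order $ML$ in Theorem 1.4 is therefore necessary, up to logarithmic factors.

We do not determine the optimal time for smoother sources on general graphs or with noisy gradients.

## 7 Related Work

**Time complexities.** The closest work is Tyurin (2026). We take from it the model, the use of Gomory–Hu clusters and Steiner trees, and the idea of peeling the cluster tree in logarithmically many stages. It builds on Tyurin and Richtárik (2023) and on the star lower bound of Tyurin (2025). We know of no earlier matching time bounds for general placements.

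**Lower bounds.** Gated chains with hidden directions come from Carmon et al. (2020) and Arjevani et al. (2023). Bit lower bounds for convex optimization go back to Tsitsiklis and Luo (1987). Our masks are a Gaussian version of linear secret sharing, and (4) resembles a monotone span program (Karchmer and Wigderson, 1993).

**Replication.** Trading storage for communication is the subject of coded computing (Li et al., 2018; Ye and Abbe, 2018). Block designs were used for approximate gradient coding by Kadhe et al. (2019). Lee et al. (2017) use randomly replicated data to save rounds in convex optimization. Here the functions may depend on the placement.

**Similarity and compression.** Condition (6) is a form of Hessian variance (Szlendak et al., 2022), introduced to analyze uplink compression. Gruntkowska et al. (2024) and Begunov and Tyurin (2026) save communication in both directions under additional structural assumptions. Echo GD combines the normalized recursive estimator of Fang et al. (2018) with the sampling-and-hashing idea of Braverman and Rao (2011), in a Poisson form (Li and Anantharam, 2021).

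## A Results from Graph Theory

**Gomory and Hu (1961).** Every weighted undirected graph has a weighted tree on the same vertices with two properties. First, removing a tree edge defines a cut of the graph whose value is that edge's weight. Second, the minimum cut between two vertices equals the smallest weight on their tree path.

**Lau (2004).** If every cut of a multigraph that separates two vertices of $S$ has at least $26k$ edges, then there are $k$ edge-disjoint trees that each contain $S$.

## B Upper Bounds

### B.1 Proof of Theorem 1.3

**(Iteration rate).** First consider the run in which the integer vectors are added without reduction modulo $2^\beta$. The sampling variance is at most $\varepsilon/32$, and the total rounding error has norm at most $\sqrt\varepsilon/16$. Hence $\mathbb E\|g^k-\nabla f(x^k)\|^2\le\varepsilon/8$. Smoothness gives

$$f(x^{k+1})\le f(x^k)-\frac{\|\nabla f(x^k)\|^2}{2L}+\frac{\|g^k-\nabla f(x^k)\|^2}{2L}.$$

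Summing over $k$ yields $\mathbb E\|\nabla f(\bar x)\|^2\le2L\Delta/N+\varepsilon/8\le\varepsilon/4$. So the output fails with probability at most $1/4$.

The same bounds give $\mathbb E\sum_k\|g^k\|^2\le N\varepsilon$. With probability at least $7/8$, all integer sums therefore have entries of magnitude at most $8n\sqrt{8Nd}$. On this event, reduction modulo $2^\beta$ changes nothing for a suitable $\beta=O(\log(ndT))$. The success probability is at least $5/8$.

**(Time complexity).** Sampling takes at most $32t(S^*)$ seconds per iteration. If $|S^*|>1$, put $b_0=\alpha(S^*)/(27n^2)$ and replace each edge by $\lfloor b_{ij}/b_0\rfloor$ parallel edges. A cut of the original graph has at most $n^2/4$ edges. Hence every cut separating $S^*$ retains at least $26n^2$ parallel edges, and Lau's theorem gives $n^2$ edge-disjoint trees.

Assign at most $\lceil d/n^2\rceil$ coordinates to each tree. In a round of $2\beta/b_0$ seconds, all tree edges can simultaneously carry one $\beta$-bit word. Pipelined summation and broadcast take at most $2(\lceil d/n^2\rceil+n)$ rounds. Since $d\ge n^3$, this is $O(\beta d/\alpha(S^*))$ seconds. Multiplying by $N$ proves the theorem. ∎

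### B.2 Proof of Lemma 5.1

Let $\mathcal C=\{C\succeq0:C\mathbf 1=0,\ C_{mm}\le1\}$ be the set of Gram matrices allowed in (4). Call a pair $(i,a)$ admissible if $\operatorname{supp}a\subseteq\mathcal D_i$ and $\sum_ma_m=1$. Then

$$\theta^2=\max_{C\in\mathcal C}\ \inf_{(i,a)}a^\top Ca.$$

The maximum exists by compactness and upper semicontinuity. A regular simplex shows that $\theta\ge1/(M-1)>0$.

The open sets $\{C:a^\top Ca<2\theta^2\}$ cover $\mathcal C$, so finitely many of them do. The minimax theorem gives a distribution on these finitely many pairs with $\mathbb E[a^\top Ca]\le2\theta^2$ for all $C\in\mathcal C$. Let $\mu_i$ be the probability of $i$, and let $a_i=\mathbb E[a\mid i]$. By convexity, every zero-sum family $(r_m)$ satisfies

$$\sum_i\mu_i\Big\|\sum_ma_{im}r_m\Big\|^2\le2\theta^2\max_m\|r_m\|^2.\tag{7}$$

The indices with $\mu_i\ge1/(2n)$ have total mass at least $1/2$ and fall into at most $\log_2(4n)$ dyadic classes. Let $A$ be the heaviest class. Then $\mu_i\ge1/(4|A|\log_2(4n))$ for all $i\in A$.

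Now apply (7) to $r_m=\nabla(f_m-f)(x)-\nabla(f_m-f)(y)$. These vectors have norms at most $2L_{\max}\|x-y\|$, which gives (6). ∎

### B.3 Proof of the upper bound in Theorem 1.5

**Lemma B.1.** *Let $R>0$ and let $\ell\ge2$ be an integer. Using shared randomness, a sender holding $p\in\mathbb R^d$ can select a point $Q$, uniform in the ball of radius $R$ around $p$, together with an infinite binary label. A receiver holding $p'$ reads the label in packets of $\ell$ bits. Except with probability $2^{1-\ell/2}$, it recovers $Q$ and the whole label after $J$ packets, where*

$$\mathbb EJ\le1+\frac7\ell\Big(1+\frac{d\|p-p'\|^2}{R^2}\Big).$$

*The sender's choice does not depend on $p'$.*

*Proof.* Share a Poisson process of points $(z,s)\in\mathbb R^d\times[0,\infty)$. Its intensity is Lebesgue measure divided by the volume of a ball of radius $R$. Give the points independent uniform labels.

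The sender takes the point $(Q,s_0)$ with the smallest $s$ among those with $\|z-p\|\le R$. Then $U=Q-p$ is uniform in the ball, and $s_0$ is exponential with mean one.

The receiver orders all points by the score

$$s\cdot\max\{1,\|z-p'\|/R\}^{2d}.$$

The region of score at most $y$ has intensity $y\int_0^\infty\max\{1,t\}^{-2}dt=2y$. Given $(Q,s_0)$, the remaining points form a Poisson process on a subset of the space.

Let $I$ be the rank of the sender's point, and let $e=p-p'$. Jensen's inequality and $\mathbb E|\langle U,e\rangle|\le R\|e\|/\sqrt d$ give

$$\begin{aligned}\mathbb E\ln I&\le\mathbb E\ln(1+2s_0)+d\,\mathbb E\ln\max\{1,\|U+e\|^2/R^2\}\\&\le\ln3+\frac{d\|e\|^2}{R^2}+\frac{2\sqrt d\|e\|}R\le\ln3+1+\frac{2d\|e\|^2}{R^2}.\end{aligned}$$

After $j$ packets, the receiver examines its first $\lfloor2^{j\ell/2}\rfloor$ points. It stops if one of their labels matches the received prefix. The probability of any false match is at most $\sum_j2^{-j\ell/2}\le2^{1-\ell/2}$. Otherwise it stops correctly at $J=\max\{1,\lceil2\log_2I/\ell\rceil\}$, which has the stated expectation. ∎

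Use an independent copy of this construction at every step, with $\ell=\lceil d/\kappa\rceil+\beta$. Here $\beta$ is a large enough integer of order $\log(ndT)$. The assumptions give $\kappa\le T$, so $N=O(T)$.

We analyze the ideal run, in which every receiver decodes correctly after exactly its $J$ packets. The actual run differs from it with probability at most $nN2^{1-\ell/2}\le1/8$.

**(Iteration rate).** Inner steps occur only if $\kappa\ge2$, and then $\delta\eta\le\gamma/\kappa$. Put $p_t=\nabla f(x_t)-\nabla f(x_{t-1})$. The leader is uniform on at least half of $A$, so (6) gives

$$\frac1{|A|}\sum_{i\in A}\|p_{i,t}-p_t\|^2\le\frac{\gamma^2}{\kappa^2},\qquad\mathbb E\|p_{i_t,t}-p_t\|^2\le\frac{2\gamma^2}{\kappa^2}.\tag{8}$$

The vectors $Q_t-p_{i_t,t}$ are martingale differences of norm at most $R$. Hence the error $e_t=v_t-\nabla f(x_t)$ satisfies

$$\mathbb E\|e_t\|\le\gamma/2+\sqrt2\gamma+\sqrt\kappa R\le3\gamma.$$

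Also $\langle\nabla f(x_t),v_t/\|v_t\|\rangle\ge\|\nabla f(x_t)\|-2\|e_t\|$, and rounding moves a point by at most $\eta/2$. Every step therefore satisfies

$$f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|+2\eta\|e_t\|+\frac98L\eta^2.$$

Summing gives

$$\mathbb E\|\nabla f(\bar x)\|\le\frac{2\Delta}{\eta N}+12\gamma+\frac94\gamma\le\frac{\sqrt\varepsilon}8.$$

So the output fails with probability at most $1/8$.

**(Time complexity).** During step $t$, communication proceeds in rounds. In each round, every member of $A$ that does not know $v_t$ receives the next packet for its earliest undecoded step. The packets come from two places.

- The leader uploads one new packet for step $t$ per round. The hub stores these packets and forwards them as needed.
- At least half of $A$ know $v_{t-1}$, and hence all earlier labels of the epoch. The hub gives each remaining member a distinct helper from this half, who uploads the requested packet.

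A link carries $O(1)$ packets and $O(\beta)$ control bits per round, and a leaf makes at most $2M$ queries. Thus a round takes $O(\ell/b+Mh_{\max})$ seconds. The same bound covers the selection and preparation of a leader.

More than half of $A$ receive a packet in every round. Let $J_{i,t}$ be the number of packets that member $i$ needs for step $t$. The total number of rounds is at most $2|A|^{-1}\sum J_{i,t}$, summed over all members and all inner steps. By (8),

$$\frac1{|A|}\sum_{i\in A}\frac{d\,\mathbb E\|p_{i,t}-p_{i_t,t}\|^2}{R^2}\le\frac{6d}\kappa\le6\ell.$$

Lemma B.1 now bounds the expected number of rounds by $O(N)$. Aborting at eight times this bound adds failure probability at most $1/8$.

It remains to account for the epoch boundaries. All iterates satisfy $\|x\|\le2N\eta$ and $\|\nabla f(x)\|\le\sqrt{2L\Delta}+2N\gamma$. Assign each source to one leaf that stores it. Each leaf rounds its contribution to $\nabla f(x_0)$ to the grid of width $\gamma/(n\sqrt d)$, and the hub adds the contributions modulo $2^\beta$. This computes $v_0$. Together with the broadcast of $x_0$, it takes $O(d\beta/b+Mh_{\max})$ seconds.

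Since $d\ge T$, the total time is $O((N/\kappa)\,d\beta/b+Mh_{\max}T)$. Finally,

$$N/\kappa=O(1+\min\{L,\delta\}\Delta/\varepsilon)=O\big(\Lambda\Delta\sqrt{\log n}/\varepsilon\big).$$

The total failure probability is at most $3/8$. ∎

### B.4 Proof of Proposition 6.1

Let $W$ be the $n\times M$ incidence matrix of the placement, with columns $W_m$. The vectors

$$r_m=\frac{W_m-(s/n)\mathbf 1}{\sqrt{s(1-s/n)}}$$

have unit norm and sum zero. Only their Gram matrix matters in (4). For $m\in\mathcal D_i$, the inner product of $r_m$ with the unit vector along $e_i-\mathbf 1/n$ is $\sqrt{(n-s)/(s(n-1))}$. The same holds throughout the affine hull, which proves the lower bound.

Each leaf stores $k=Ms/n$ sources. If all pairwise overlaps are equal, they equal $k'=k(s-1)/(n-1)$, and $WW^\top=(k-k')I+k'\mathbf 1\mathbf 1^\top$. Since $W$ maps zero-sum vectors to zero-sum vectors, its squared norm on them is at most $k-k'$. Any family allowed in (4) thus satisfies

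$$\frac1n\sum_i\Big\|\frac1k\sum_{m\in\mathcal D_i}r_m\Big\|^2\le\frac{(k-k')M}{nk^2}=\frac{n-s}{s(n-1)}.$$

This proves equality.

For the cyclic placement, let $r_m$ equal $1/\sqrt n$ on coordinates $m,\dots,m+n/2-1$ modulo $n$, and $-1/\sqrt n$ elsewhere. The vectors of one leaf all equal $1/\sqrt n$ on at least $n/4$ common coordinates. Every affine combination of them therefore has norm at least $1/2$. ∎

## C Lower Bounds

### C.1 Proof sketch

The hard function has $P$ phases. In each phase, the algorithm must find $K$ Gaussian *keys* in order. Querying source $m$ near one key reveals a noisy share of the next. The last key reveals a *pointer*, which opens the next phase. The key coordinates are reused in all phases, so each key has dimension of order $d/K$.

By (5), a cluster cannot locate a key quickly from its own samples. The few bits that cross two light cuts do not suffice either. Hence, in the time allotted to a phase, a cluster of level $j$ finds at most the first $j$ keys, and nobody finds the last one.

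### C.2 Full proof of Theorem 3.1

**(Step 1: The function).** Let $P\ge1$ be fixed in Step 3. Split $x$ into blocks $z_1,\dots,z_K$ of dimension $d_z=\lfloor d/(2K)\rfloor$, blocks $y_1,\dots,y_P$ of dimension $d_y=\lfloor d/(2P)\rfloor$, and the remaining coordinates.

For $q\in[P]$ and $k\in[K]$, independently draw the following *secrets*:

- a key $u_{q,k}\sim N(0,I/d_z)$;
- a pointer $v_q\sim N(0,I/d_y)$;
- a $d_z\times M$ matrix $Z_{q,k}$ with independent $N(0,1/d_z)$ entries.

Let $\mathcal G$ be the event that all keys and pointers have norm at most $2$, and all vectors $Z_{q,k}r_m$ have norm at most $2\lambda$.

Fix a smooth, radial, radially nonincreasing function $\psi$ that equals $1$ for $\|y\|\le1/8$ and $0$ for $\|y\|\ge1/4$. Fix a smooth $\varrho:[0,\infty)\to[0,4]$ that is eventually constant, with $\varrho(t)=t$ on $[0,3]$ and $0\le\varrho'\le1$. Put

$$\rho(y)=\varrho(\|y\|)\frac y{\|y\|},\qquad\phi(y;u)=8+\langle u,\rho(y)\rangle,$$

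with $\rho(0)=0$. Then $\|D\rho\|\le1$, and $0\le\phi\le16$ when $\|u\|\le2$. The first two derivatives of $\psi$ and $\rho$ are bounded independently of the dimension.

Define the gates and phase weights

$$g_{q,0}=1,\qquad g_{q,k}=\psi(z_k-u_{q,k}),\qquad\psi_q=\psi(y_q-v_q),$$

$$\chi_q=\sin^2\!\Big(\frac\pi2\psi\big(2(y_q-v_q)\big)\Big),\qquad\omega_q=(1-\chi_q)\prod_{p<q}\chi_p.$$

The weights are nonnegative and sum to at most one. With $\bar H=16(K+1)$, set

$$H_q=\sum_{k=1}^Kg_{q,k-1}\,\phi(z_k;u_{q,k})+g_{q,K}(1-\psi_q)\,\phi(y_q;v_q),$$

$$F=\frac{\|x\|^2}2-\sum_q\omega_qH_q-\sum_q\big(\psi_q\,\phi(y_q;v_q)+\bar H\chi_q\big),$$

$$F_m=F-\sum_q\omega_q\sum_{k=1}^Kg_{q,k-1}\,\langle Z_{q,k}r_m,\rho(z_k)\rangle.$$

Since $\sum_mr_m=0$, the average of the $F_m$ is $F$.

**(Step 2: Properties of the function).**

**Lemma C.1.** *On $\mathcal G$, the following hold with a universal constant $c_0\ge1$.*

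1. *$F(0)-\inf F\le80KP$.*
2. *$F$ is $c_0K$-smooth, and each $F_m$ is $c_0K(1+\lambda)$-smooth.*
3. *If $\|y_P-v_P\|>1/16$, then $\|\nabla F(x)\|\ge1/16$.*

*Proof.* (1) We have $0\le H_q\le\bar H$. Thus $F(0)\le0$ and $F\ge-\bar H-P(16+\bar H)\ge-80KP$.

(2) Write $\chi_q=\sin^2\vartheta_q$, and consider the unit vector $e(\vartheta)=\bigotimes_q(\sin\vartheta_q,\cos\vartheta_q)$. Then $\omega_q=\|\Pi_qe\|^2$, where $\Pi_q$ projects onto the coordinates whose first cosine factor is in position $q$. These projections are mutually orthogonal.

Differentiating distinct sets of tensor factors once each produces orthonormal vectors. Along a direction $\xi$ in $\vartheta$, we therefore have $\|e'\|=\|\xi\|$ and $\|e''\|\le2\|\xi\|^2$. By Cauchy–Schwarz,

$$\sum_q|\omega_q'|\le2\|\xi\|,\qquad\sum_q|\omega_q''|\le6\|\xi\|^2.$$

The angles depend on disjoint blocks of $x$ and have bounded first and second derivatives. Along any unit direction in $x$, the chain rule gives

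$$\sum_q|\omega_q'|+\sum_q|\omega_q''|=O(1).\tag{9}$$

Each $H_q$ has $K+1$ terms, and each term is bounded together with its first two derivatives. So (9) gives $(\sum_q\omega_qH_q)''=O(K)$. The last sum in $F$ is block-separable and has Hessian norm $O(K)$. The same product rule bounds the Hessian norm of $F_m-F$ by $O(\lambda K)$.

(3) Let $q$ be the first index with $\|y_q-v_q\|>1/16$. Then $\chi_p=1$ for all $p<q$.

Suppose first that $\|y_q-v_q\|\le1/8$. Then $\psi_q=1$, $\nabla\psi_q=0$ and $D\rho(y_q)=I$. The partial derivative of $\sum_p(\omega_pH_p+\bar H\chi_p)$ with respect to $\chi_q$ is at least $\bar H-H_q\ge0$. Since $\chi_q$ is radially nonincreasing around $v_q$, we get $\nabla_{y_q}F=(1+a)(y_q-v_q)$ for some $a\ge0$. Its norm exceeds $1/16$.

Otherwise $\omega_q=1$ and all other weights vanish. If $\|z_k-u_{q,k}\|>1/8$ for some $k$, take the first such $k$. Then $g_{q,k-1}=1$, and the coefficient of $g_{q,k}$ in $H_q$ is nonnegative. Hence

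$$\nabla_{z_k}F=z_k-D\rho(z_k)^\top u_{q,k}+a(z_k-u_{q,k})\quad\text{for some }a\ge0.$$

If $\|z_k\|\le3$, this equals $(1+a)(z_k-u_{q,k})$ and has norm above $1/8$. If $\|z_k\|>3$, then $a=0$ and the norm is at least $1$.

In the remaining case, $g_{q,K}=1$. The two terms containing $\phi(y_q;v_q)$ then have total coefficient one, so $\nabla_{y_q}F=y_q-D\rho(y_q)^\top v_q$. The same two cases show that its norm exceeds $1/8$. ∎

**(Step 3: Scaling and the oracle).** In this appendix, set

$$\gamma=32\sqrt\varepsilon,\qquad s=\frac{c_0K\gamma}L,\qquad P=\Big\lfloor\frac{L\Delta}{80c_0\gamma^2K^2}\Big\rfloor,\qquad f_m(x)=\gamma sF_m(x/s).$$

Since $T\ge cK^2$, we have $P\ge1$ and $P=\Theta(T/K^2)$. On $\mathcal G$, Assumption 1.1 holds and the sources are $(1+\lambda)L$-smooth.

The oracle adds independent $N(0,\sigma^2I/d)$ noise, so Assumption 1.2 holds. From now on we use the scaled coordinates. An answer is then $\nabla F_m(x)+N(0,\sigma^2I/(\gamma^2d))$.

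By (9), the maps $x\mapsto\omega_qg_{q,k-1}\rho(z_k)$ have Jacobians of norm at most a universal constant $c_1\ge1$. This bound does not require $\mathcal G$, and it persists if some of the $\chi_p$ are replaced by zero.

Put $J=\lceil2^{14}c_1^2K\rceil$. We call the interval $[(q-1)\tau/J,\,q\tau/J)$ *period $q$*.

**(Step 4: The censored run).** Give each worker the level of its cluster, and count an output as an additional query. Call a query that a level-$j$ worker starts in period $q$ *legal* if

$$\|y_p-v_p\|>\tfrac14\ \text{ for all }p\ge q,\qquad\|z_k-u_{q,k}\|>\tfrac14\ \text{ for all }k>j.\tag{10}$$

In the *censored run*, we answer every such query, legal or not, after replacing the following functions by zero: $\psi_p$ and $\chi_p$ for $p\ge q$, and $g_{q,k}$ for $k>j$.

Near a legal point, this replacement changes nothing. With the same seed and noise, the true and censored runs agree until the first illegal query. It suffices to show that illegal queries are unlikely in the censored run.

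Since $j\le K-1$, the censored function for period $q$ and level $j$ has three properties.

- **(a)** It involves neither the pointers $v_p$ with $p\ge q$ nor the secrets of phases after $q$.
- **(b)** It does not involve $(u_{q,k},Z_{q,k})$ for $k>j+1$.
- **(c)** For $k=j+1$, it involves this pair only through the term $-\omega_qg_{q,k-1}\langle u_{q,k}+Z_{q,k}r_m,\rho(z_k)\rangle$.

We will use a small-ball estimate. A ball of radius $1/4$ in $\mathbb R^D$ has volume at most $(\pi e/(8D))^{D/2}$. If $X$ is Gaussian with covariance at least $I/(2D)$, its density is at most $(D/\pi)^{D/2}$. Thus, for every $y$,

$$\mathbb P(\|X-y\|\le1/4)\le(e/8)^{D/2}\le e^{-D/2}.\tag{11}$$

By (a), a query in period $q$ is independent of each $v_p$ with $p\ge q$. It therefore violates a given pointer condition in (10) with probability at most $e^{-d_y/2}$.

**(Step 5: Graph analysis).** Fix a period $q$, a worker in a cluster $S$ of level $j$, and an index $k>j$. Write $(u,Z)=(u_{q,k},Z_{q,k})$.

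At most one child of $S$ has level at least $k-1$, since two such children would force $j\ge k$. Let $U$ consist of the workers in the subtree of $S$, excluding the subtree of that child if it exists. Every cluster in $U$ other than $S$ has level at most $k-2$. By (b), the answers it receives during period $q$ do not involve $(u,Z)$.

The boundary of $U$ lies in the union of at most two Gomory–Hu cuts, each of value below $d/\tau$. Hence at most $2d/J$ slots on links entering $U$ both start and end within period $q$.

Fix a string $\mathbf b$ of values for these slots. Consider the run of $U$ during period $q$ in which it receives $\mathbf b$ in place of the true bits. Preassign the noise to each worker's successive queries in each period. The actual censored behavior of $U$ is then one of these at most $2^{2d/J}$ runs.

**(Step 6: Statistical analysis).** Work in the run for a fixed $\mathbf b$. Condition on the seed, all other secrets, the history before period $q$, and the noise of $U\setminus S$. The history includes bits and answers that are still pending when the period starts. By (a), all of this is independent of $(u,Z)$.

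By (b) and (c), an answer to a new query of $S$ has the form

$$\text{known vector}+\Gamma(u+Zr_m)+N\big(0,\sigma^2I/(\gamma^2d)\big),$$

where the matrix $\Gamma$ is known and $\|\Gamma\|\le c_1$. This answer can be simulated from the observation

$$Y=u+Zr_m+N(0,\nu^2I),\qquad\nu^2=\frac{\sigma^2}{c_1^2\gamma^2d}.$$

Indeed, multiply $Y$ by $\Gamma$, then add the known vector and independent Gaussian noise of covariance $\sigma^2I/(\gamma^2d)-\nu^2\Gamma\Gamma^\top\succeq0$. We may thus assume that the run sees the observations $Y$. Since $d_z\ge d/(4K)$, the choice of $J$ gives

$$d_z\nu^2\ge\frac{4\sigma^2}{\varepsilon J}.\tag{12}$$

Fix the ordinal number of a query of our worker in this period. Let $B_m$ count the observations of source $m$ completed before that query. The vector $B$ is $(\tau/J)$-feasible for $S$, so $JB$ is $\tau$-feasible.

The event that a particular sequence of sources has been observed before the query depends only on those observations and on independent randomness. On this event, the conditional law of $u$ is therefore the same as for that fixed sequence. It is Gaussian, with independent coordinates of equal variance.

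That variance is the smallest per-coordinate mean squared error of a linear estimator $\sum_mc_m\bar Y_m$, where $\bar Y_m$ is the sample mean for source $m$. Put $\zeta=\sum_mc_m$. Then $d_z$ times this error equals

$$(1-\zeta)^2+\Big\|\sum_mc_mr_m\Big\|^2+d_z\nu^2\sum_{m:B_m>0}\frac{c_m^2}{B_m}\ \ge\ (1-\zeta)^2+\zeta^2\ \ge\ \frac12.$$

For $\zeta\ne0$, the first inequality follows from (12) and from (5) applied to $JB$ and $a=(c_m/\zeta)_m$. For $\zeta=0$, it is immediate.

By (11), the query satisfies $\|z_k-u\|\le1/4$ with probability at most $e^{-d_z/2}$. Summing over all strings $\mathbf b$, the corresponding probability in the censored run is at most

$$2^{2d/J}e^{-d_z/2}\le e^{-d_z/4}.$$

**(Step 7: Conclusion).** There are at most $N_0=nP(2+\tau/h_{\min})$ queries in the $P$ periods. The chi-squared Chernoff bound gives $\mathbb P(\|N(0,I/D)\|>2)\le e^{-D/2}$ in dimension $D$. So the probability that $\mathcal G$ fails or some query is illegal is at most

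$$PK(M+1)e^{-d_z/2}+Pe^{-d_y/2}+N_0\big(Ke^{-d_z/4}+Pe^{-d_y/2}\big).$$

Since $K,P\le T$, both $d_z$ and $d_y$ are at least $d/(4T)$. Condition (3) makes the sum at most $1/4$.

Consequently, there is a fixed choice of secrets in $\mathcal G$ for which all queries and the output are legal with probability at least $3/4$. Every legal point has $\|y_P-v_P\|>1/4$. By Lemma C.1, it satisfies $\|\nabla f\|\ge\gamma/16=2\sqrt\varepsilon$. The $P$ periods last $P\tau/J=\Omega(\tau T/K^3)$ seconds. ∎

### C.3 Proof of Theorem 1.4

Take $\tau=\tau^*/2$ and $r_m=2M(e_m-\mathbf 1/M)$, so that $\lambda=2M$ is admissible. Every cluster has $d/\alpha(S)\le\tau<\tau^*$. By (2), it must have $t(S)>\tau$.

For any $a$ with sum one,

$$\Big\|\sum_ma_mr_m\Big\|^2=4M^2\sum_m(a_m-1/M)^2.$$

If some $a_m\le1/(2M)$, this is at least one. Otherwise every $a_m$ exceeds $1/(2M)$, so every $B_m\ge1$. Then $t(S)>\tau$ implies

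$$\frac{4\sigma^2}\varepsilon\sum_m\frac{a_m^2}{B_m}\ge\frac{\sigma^2}{\varepsilon M^2}\sum_m\frac1{B_m}>1.$$

Thus (5) holds, and Theorem 3.1 applies with $K=O(\log n)$. ∎

### C.4 Proof of the lower bound in Theorem 1.5

The star is its own Gomory–Hu tree. For $\tau=d/(2b)$, all clusters are singletons, and rooting at the hub gives $K=2$.

Take maximizing vectors in (4) and divide them by $\theta$. Their norms are at most $\lambda=1/\theta$, and each leaf's affine hull is at distance at least one from the origin. So (5) holds for the leaves. It is vacuous for the hub.

Apply Theorem 3.1 with smoothness constant $L'=\min\{L,\theta L_{\max}/2\}\ge\Lambda/2$. The objective is $L$-smooth. Since $\theta\le1$, the sources have smoothness at most $(1+1/\theta)L'\le L_{\max}$. The resulting lower bound is $\Omega(\Lambda\Delta d/(\varepsilon b))$. ∎
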